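# A Short Convergence Proof for Conical Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gonzaga's conical projection algorithms solve a linear program, given a positive feasible point and a lower bound, by reducing Karmarkar's potential function on a cone. We give a short, self-contained proof of their linear convergence and polynomial iteration bound. It covers the steepest descent direction when the feasible set is compact, and the two directions of non-increasing cost when the optimal set is compact. For the last two, a three-variable example shows that the lower bound rule in Gonzaga's memorandum needs a correction. We prove the theorem with that correction, which acts only in iterations where a remark used in the original proof is false. One identity handles all three directions, and the constants are slightly better than the original ones.

**Keywords:** linear programming, Karmarkar's algorithm, conical projection, potential reduction

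## 1. Introduction

Karmarkar's algorithm [7] has several short analyses, among them those of Blair [3], Schrijver [10], Roos, Terlaky and Vial [8], and Saxena [9]. They treat one search direction, for a problem on a simplex with known optimal value. Todd and Burrell [11] replaced the optimal value by lower bounds, Anstreicher [1] made the costs monotone, and Anstreicher and Watteyne [2] later studied a family of directions.

Gonzaga [6] works on a cone, with an unknown optimal value and three directions $h^0,h^1,h^2$. His main result [6, Theorems 6.1.4 and 6.2.3] says that each iteration reduces the potential by some fixed $\alpha\ge0.086$, and that the error in cost after $k$ iterations is at most $K\exp(-k\alpha/n)$. It assumes a compact feasible set for $h^0$, and a compact optimal set for $h^1$ and $h^2$. His proof is the only one we know that covers all three directions. It uses duality, a theory of equivalent directions, an explicit computation of $h^1$, and a theorem on level sets of convex programs.

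None of these is needed. We consider the half-line that starts at $h^0$ and points along the steepest descent direction for the cost. A one-line identity shows that this half-line avoids the open unit ball. The direction $h^1$ is its point nearest to the origin, and $h^2$ lies farther along it, possibly at infinity. This gives the slopes of all three directions. A single explicit recession vector settles feasibility and boundedness. What remains is the classical estimate for the logarithm.

The original statement needs one repair. Remark 4.2 of [6], which is not proved there, can fail for the lower bound rule as printed. The theorem can then fail for $h^1$ and $h^2$ (Example 5.2). We prove the theorem for $h^0$ with the printed rule. For $h^1$ and $h^2$ we use a rule that agrees with the printed one whenever the remark holds.

Sections 2 and 3 describe the problem and the algorithm. Section 4 deals with lower bounds, section 5 with the directions, and section 6 with convergence.

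## 2. The Linear Programming Problem

Consider

$$\text{minimize } c'x \quad\text{over}\quad S=\{x\in R^n \mid Ax=0,\ a'x=1,\ x\ge0\}. \tag{P}$$

As in [6], we assume that (P) has an optimal solution $\hat x$, of value $v$. We are given a non-optimal feasible point $x^0>0$ and a number $v^0\le v$. The vector of ones is $e$, and norms are Euclidean.

No feasible $x>0$ is optimal, since otherwise $x+t(x-x^0)$ would be feasible and cheaper for small $t>0$.

For $\zeta\ge v$, define the cones

$$\Gamma=\{x\mid Ax=0,\ x\ge0,\ x\ne0\},\qquad \Gamma_\zeta=\{x\in\Gamma\mid c'x\le\zeta\,a'x\}.$$

The *conical projection* $x\mapsto x/a'x$ sends a point of $\Gamma$ into $S$, provided that $a'x>0$. The next lemma guarantees this by a recession argument of the kind used by Charnes and Cooper [4].

**2.1 Lemma:**

(i) If $S$ is compact, then $a'x>0$ on $\Gamma$.

(ii) If the optimal set is compact, then $a'x>0$ on $\Gamma_\zeta$, and the level set $\{x\in S\mid c'x\le\zeta\}$ is compact.

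*Proof:* Suppose that $x\in\Gamma$ and $a'x\le0$, and set

$$r=x-(a'x)\,\hat x .$$

Then $r\ge x$, so $r$ is non-negative and non-zero. Also $Ar=0$ and $a'r=0$. Hence $\hat x+tr\in S$ for all $t\ge0$, which is impossible in case (i). If $x\in\Gamma_\zeta$, then $c'r\le(\zeta-v)\,a'x\le0$. All the points $\hat x+tr$ are then optimal, which is impossible in case (ii).

Finally, the level set is the image of the compact set $\{x\in\Gamma_\zeta\mid e'x=1\}$ under the continuous map $x\mapsto x/a'x$. ∎

**The potential function**

For $u\le v$, let

$$f_u(x)=n\log\big((c-ua)'x\big)-\sum_{j=1}^n\log x_j .$$

This function is constant on rays. At a feasible $x>0$ its first term is $n\log(c'x-u)$, which decreases as $u$ increases.

## 3. The algorithm

An iteration begins with a feasible $x^k>0$ and a bound $v^k\le v$. Let $D=\mathrm{diag}(x^k)$, and let $P$ be the orthogonal projection onto $N=\mathrm{Null}(AD)$. Define

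$$\zeta=c'x^k,\qquad c(z)=PD(c-za)\quad(z\in R),\qquad d=c(\zeta).$$

For $y\in N$ we have $c(z)'y=(c-za)'Dy$. Applying this to $e$ and to $\hat y=D^{-1}\hat x$ gives

$$c(z)'e=\zeta-z,\qquad c(z)'\hat y=v-z. \tag{1}$$

In particular $d'e=0$, and $d\neq0$ because $\zeta>v$.

The algorithm has a *basic* version, which uses $h^0$, and a *monotone* version, which uses $h^1$ or $h^2$.

**3.1 Algorithm:** Given $\varepsilon>0$, repeat for $k=0,1,\dots$ while $c'x^k-v^k>\varepsilon$:

1. Compute a bound $u\in[v^k,v]$ (section 4), and set
$$g(y)=n\log\big(c(u)'y\big)-\sum_j\log y_j .$$
2. Compute the direction $h$ (section 5).
3. Consider the segment $\{e+\lambda h\mid\lambda\ge0,\ e+\lambda h\ge0\}$, with far endpoint $y^b$. If $c(u)'y^b=0$, return $Dy^b/a'Dy^b$ and stop. Otherwise let $y^1$ minimize $g$ over the positive points of the segment.
4. Choose any positive $y^*\in N$ with $g(y^*)\le g(y^1)$. In the monotone version require also $d'y^*\le0$.
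5. Set $x^{k+1}=Dy^*/a'Dy^*$ and $v^{k+1}=u$.

Step 3 is the first line search of Gonzaga's internal algorithm. Step 4 stands for its later searches, and we shall see that $y^*=y^1$ is always allowed. The condition $d'y^*\le0$ says that the cost does not increase.

## 4. Lower bounds for the optimal value

The set $Z=\{z\mid c(z)>0\}$ is an open interval, possibly empty. Let $\bar z=\sup Z$, with $\sup\emptyset=-\infty$. It is found from $PDc$ and $PDa$ by a ratio test in $O(n)$ operations. Bounds of this type go back to [11]; see also [5]. We consider two rules.

- **Original rule** [6, Algorithm 3.4]: $u=\bar z$ if $v^k\in Z$, and $u=v^k$ otherwise.
- **Corrected rule:** $u=\max\{v^k,\bar z\}$.

**4.1 Lemma:** Under either rule, $v^k\le u\le v$ and $c(u)$ has a non-positive component. Under the corrected rule,

$$c(z)\ \text{ has a non-positive component for every } z\ge u. \tag{2}$$

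*Proof:* The vector $\hat y$ is non-negative and non-zero, so $z\in Z$ implies $v-z=c(z)'\hat y>0$. Thus $\bar z\le v$. Since $Z$ is open, it contains no $z\ge\bar z$. All the assertions now follow from the definitions of $u$. ∎

**4.2 Remark:** Property (2) is what [6, Remark 4.2] asserts for the original rule. The two rules differ only when $Z$ is non-empty and lies entirely to the right of $v^k$. This is exactly the case in which that assertion is false.

## 5. The search directions

The steepest descent direction for $g$ at $e$ is

$$h^0=-\nabla g(e)=e-\frac{n}{\zeta-u}\,c(u).$$

The rate of descent along a direction $h\ne0$ is $\sigma(h)=h^{0\prime}h/\|h\|$. Consider the half-line

$$h(\nu)=h^0-\nu d,\qquad\nu\ge0 .$$

The other two directions of [6, 5.3.1 and 5.4.1] are as follows.

- $h^1=h(\nu_1)$, where $\nu_1=\max\{0,\ d'h^0/\|d\|^2\}$.
- $h^2=-d$ if $\sigma(-d)\ge\frac12$. Otherwise $h^2=h(\nu_2)$, where $\nu_2$ is the largest $\nu>0$ with $\sigma(h(\nu))\ge\frac12$.

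All these vectors lie in $N$, and by (1) they are orthogonal to $e$.

**5.1 Lemma:** Under either rule, $\sigma(h^0)\ge1$. Under the corrected rule, $h^1$ and $h^2$ are well defined and non-zero, and

$$\sigma(h^1)\ge1,\quad d'h^1\le0,\qquad\qquad \sigma(h^2)\ge\tfrac12,\quad d'h^2<0 .$$

*Proof:* We have

$$e-h(\nu)=\frac{n}{\zeta-u}\,c(u)+\nu\,c(\zeta). \tag{3}$$

Since $c(\cdot)$ is affine, the right-hand side is a positive multiple of $c(z)$ for some $z\ge u$, with $z=u$ when $\nu=0$. By Lemma 4.1 it has a non-positive component, and so $\|h(\nu)\|\ge1$. This holds for $\nu=0$ under either rule, and for all $\nu\ge0$ under the corrected rule.

Hence $\sigma(h^0)=\|h^0\|\ge1$. The definition of $\nu_1$ gives $d'h^1\le0$ and $\nu_1d'h^1=0$. Therefore $h^{0\prime}h^1=\|h^1\|^2$, and $\sigma(h^1)=\|h^1\|\ge1$.

If $\sigma(-d)\ge\frac12$, the claims about $h^2$ are immediate. Otherwise, the continuous function $\sigma(h(\nu))$ is at least $1$ at $\nu_1$ and tends to $\sigma(-d)<\frac12$ as $\nu\to\infty$. So $\nu_2$ exists and exceeds $\nu_1$, and $d'h^2<d'h^1\le0$. ∎

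The step from a non-positive component to a norm bound is the one used in [6, Lemma 5.3.4]. Identity (3) replaces the chain of lemmas that leads to that step, and makes it apply to the whole half-line.

The following example is not part of the convergence proof. It shows that a correction is necessary.

**5.2 Example:** Take

$$A=[\,1\ \ {-2}\ \ 1\,],\qquad a=\tfrac1{10}(1,0,9)',\qquad c=x^0=e,\qquad v^0=-15 .$$

The set $S$ is the segment from $(0,\frac59,\frac{10}9)'$ to $(10,5,0)'$, so it is compact, and $v=\frac53<3=c'x^0$. The space $N$ is spanned by $e$ and $b=(1,0,-1)'$, and

$$c(z)=e-\tfrac z{15}(-1,5,11)',\qquad Z=(-15,\tfrac{15}{11}).$$

The original rule keeps $u=-15$. Then $c(u)=(0,6,12)'$, $h^0=b$ and $d=\frac65b$. Thus $h^1=0$. Also $\sigma(h(\nu))\ge\frac12$ exactly when $\nu<\frac56$, so $\nu_2$ does not exist.

No other monotone step would help. Up to scaling, the positive points of $N$ with $d'y\le0$ are $e-tb$ with $0\le t<1$, and

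$$g(e-tb)-g(e)=3\log(1+\tfrac23t)-\log(1-t^2)\ge0 .$$

Hence [6, Theorem 6.1.4(ii)] is false under the original rule.

## 6. Convergence

From now on, assume one of the following:

**(i)** $S$ is compact, and the basic version is run with either rule.

**(ii)** The optimal set is compact, and the monotone version is run with the corrected rule.

### 6.1. Decrease of the potential in one iteration

The estimate below is Karmarkar's [7], in the sharper form found in [8], [9] and [10].

**6.1.1 Theorem:** Under (i) or (ii), each iteration is well defined. Either it returns an optimal solution, or it produces a feasible $x^{k+1}>0$ and

$$g(y^*)\le g(y^1)\le g(e)-\alpha .$$

Here $\alpha=1-\log2>0.306$ for $h^0$ and $h^1$, and $\alpha=\frac12-\log\frac32>0.094$ for $h^2$. In case (ii), $c'x^{k+1}\le c'x^k$.

*Proof:* Call $y\in N$ *admissible* if $y\ge0$, $y\neq0$ and, in case (ii), $d'y\le0$. This means that $Dy$ lies in $\Gamma$, or in $\Gamma_\zeta$ in case (ii). By Lemma 2.1, $a'Dy>0$. So $x=Dy/a'Dy$ is feasible, with $c'x\le\zeta$ in case (ii). Moreover

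$$c(u)'y=(a'Dy)(c'x-u)\ge0,$$

and equality implies that $x$ is optimal. In particular, $g$ is finite at every positive admissible point.

Since $h\ne0$ and $e'h=0$, the segment in step 3 is bounded and does not contain $0$. Its points are admissible, because in case (ii) we have $d'e=0$ and $d'h\le0$. If $c(u)'y^b=0$, the returned point is therefore optimal. Otherwise $g$ tends to $+\infty$ at $y^b$, and $y^1$ exists. Then $y^1$ is a valid choice in step 4, and every valid choice is admissible. This gives the assertions about $x^{k+1}$.

It remains to estimate the decrease. Normalize $h$ so that $\|h\|=1$. By Lemma 5.1, $h^{0\prime}h\ge\mu$, where $\mu=1$ for $h^0,h^1$ and $\mu=\frac12$ for $h^2$. For $0<t<1$ the point $e+th$ is positive, and

$$
\begin{aligned}
g(e+th)-g(e)&=n\log\Big(1-\frac tn\,h^{0\prime}h\Big)+\sum_{m\ge1}\frac{(-t)^m}{m}\sum_j h_j^m\\
&\le-\mu t+\sum_{m\ge2}\frac{t^m}{m}\;=\;-(1+\mu)t-\log(1-t).
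\end{aligned}
$$

The first line uses $c(u)=\frac{\zeta-u}{n}(e-h^0)$ and $e'h=0$. The second uses $\log(1+s)\le s$, $\sum_jh_j=0$, and $\sum_j|h_j|^m\le1$ for $m\ge2$. At $t=\mu/(1+\mu)$ the bound equals $-\mu+\log(1+\mu)=-\alpha$. ∎

### 6.2. Linear convergence

Let $T=S$ in case (i), and $T=\{x\in S\mid c'x\le c'x^0\}$ in case (ii). This set contains all the iterates by Theorem 6.1.1, and it is compact by hypothesis or by Lemma 2.1. The constants of [6],

$$\gamma=\sup\Big\{\sum_j\log x_j\ \Big|\ x\in T,\ x>0\Big\},\qquad K=\exp\frac{f_{v^0}(x^0)+\gamma}{n},$$

are therefore finite. Take $\alpha=1-\log2$ if $h^2$ is never used, and $\alpha=\frac12-\log\frac32$ otherwise.

**6.2.1 Theorem:** Under (i) or (ii), every iterate satisfies

$$c'x^k-v\ \le\ c'x^k-v^k\ \le\ K\exp(-k\alpha/n).$$

*Proof:* On $N$, the functions $g(y)$ and $f_u(Dy)$ differ by a constant. Since $f_u$ is constant on rays and $u=v^{k+1}\ge v^k$, Theorem 6.1.1 gives

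$$f_{v^{k+1}}(x^{k+1})=f_u(Dy^*)\le f_u(x^k)-\alpha\le f_{v^k}(x^k)-\alpha .$$

Consequently

$$n\log(c'x^k-v^k)=f_{v^k}(x^k)+\sum_j\log x^k_j\le f_{v^0}(x^0)-k\alpha+\gamma .$$

Divide by $n$, exponentiate, and recall that $v^k\le v$. ∎

**Polynomial bound**

Suppose that $A,a,c,x^0,v^0$ are rational, with total binary length $L$. By Cramer's rule, the vertices of the polytope $T$ have coordinates at most $2^{O(L)}$, so $\gamma\le O(nL)$. Also $c'x^0-v^0\le2^{O(L)}$ and $x^0_j\ge2^{-L}$, so $f_{v^0}(x^0)\le O(nL)$. Hence $K\le2^{O(L)}$.

Under (i) or (ii), and for $\varepsilon\le1$, Algorithm 3.1 therefore stops within

$$O\big(n(L+\log(1/\varepsilon))\big)$$

iterations, each requiring one projection matrix. For $\varepsilon=2^{-O(L)}$ this is Karmarkar's bound of $O(nL)$ iterations. As in [6], iterations are counted in exact arithmetic.

## 7. Conclusions

The algorithms are Gonzaga's, as is the observation that the directions are related to the vectors $c(z)$. The logarithmic estimate and the final summation are classical, and we claim no improvement in them. The simplification lies in the rest of the argument.

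(i) Identity (3) replaces the equivalence classes of directions and the computation of $h^1$ in [6, Lemmas 5.1.1–5.1.3, 5.2.1 and 5.3.3].

(ii) The vector $x-(a'x)\hat x$ replaces the two limiting arguments in [6, Lemmas 2.1 and 5.3.2] and the theorem on level sets.

(iii) The proof uses neither the duality theorem nor unimodality of the line search. It also does without the inscribed and circumscribed spheres on which elementary accounts of the special case, such as [9], are built.

(iv) The guaranteed decrease rises from $0.26$ to $0.306$ for $h^0$ and $h^1$, and from $0.086$ to $0.094$ for $h^2$. The error bound holds for the gap $c'x^k-v^k$ that the stopping test actually uses.

Our numbered references to [6], and Example 5.2, concern the 1987 memorandum. We have not compared it with the journal version. Our descriptions of [1] and [2] rest on their abstracts and, for [1], on the account in [6].
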